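\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EG}{\textsf{EG}}
\newcommand{\PEG}{\textsf{PEG}}
\newcommand{\Gap}{\texttt{Gap}_{F,B}}

\title{\textbf{A Short Proof of the Extragradient and Past Extragradient
Rates for $(L_0,L_1)$-Lipschitz Variational Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extragradient (EG) and Past Extragradient (PEG) are standard methods for
monotone variational inequalities (VIs). Greenberg and Loizou recently
proved that both reach a restricted gap of $\mathcal O(1/K)$ when the
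operator is only $\alpha$-symmetric $(L_0,L_1)$-Lipschitz. Their proof
imports a two-point growth inequality, and then treats each method and each
regime of $\alpha$ separately. We give a short, self-contained proof with
the same stepsizes, parameter ranges and constants. We bound one scalar
function, the local Lipschitz constant, and reduce the four stepsize rules
to one condition: each step stays in a ball on which the rescaled operator
has Lipschitz constant below one. A single argument then covers both methods
and every $\alpha\in(0,1]$. It also gives the linear rates for strongly
monotone VIs and, for $\alpha=1$, the sharp exponent in the dependence of
the gap on the initial distance.
\end{abstract}

\section{Introduction}

Variational inequalities (VIs) are a common language for constrained
minimization, saddle-point problems and games. Given a closed convex set
$U\subset\R^n$ and a continuous operator $F:U\to\R^n$, the task is to
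\begin{equation}\label{vi}
\text{find $x^*\in U$ such that $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in U$.}
\end{equation}
We suppose that a solution exists. Throughout, we fix a solution $x^*$ and a
starting point $x_0\in U$, and write $D=\|x_0-x^*\|$ and $F_*=\|F(x^*)\|$.

\paragraph{Problem Classes and Algorithms.}
We make two assumptions on the operator.

\begin{assumption}\label{as:mono}
For some $\mu\ge0$, we have $\ip{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2$ for all
$x,y\in U$. Such an $F$ is called monotone, and $\mu$-strongly monotone if
$\mu>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
$F$ is $\alpha$-symmetric $(L_0,L_1)$-Lipschitz, where $\alpha\in(0,1]$ and
$L_0,L_1\ge0$. That is, with $\ell(w)=L_0+L_1\|F(w)\|^\alpha$,
\[
\|F(x)-F(y)\|\le\Big(\max_{w\in[x,y]}\ell(w)\Big)\|x-y\|
\qquad\text{for all }x,y\in U.
\]
\end{assumption}

Let $P_U$ be the Euclidean projection onto $U$.
Extragradient~\cite{korpelevich} and Past Extragradient~\cite{popov} both
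start from $z_0=x_0$ and iterate
\[
\begin{aligned}
\hat x_k&=P_U\big(x_k-\gamma_kF(z_k)\big),\\
x_{k+1}&=P_U\big(x_k-\gamma_kF(\hat x_k)\big),
\end{aligned}
\qquad
z_{k+1}=\begin{cases}x_{k+1}&\text{for \EG},\\ \hat x_k&\text{for \PEG}.\end{cases}
\]

Assumption~\ref{as:lip} comes from minimization~\cite{zhang,chen}. Vankov,
Nedi\'c and Sankar~\cite{vankov} brought it to VIs and analyzed both methods
for quasi-sharp operators. Choudhury and Loizou~\cite{choudhury} treated
\EG{} for monotone problems without constraints. Greenberg and
Loizou~\cite[Theorems~3.1 and~3.2]{gl} then settled the constrained monotone
case for both methods. This is the result we reprove. We know of no earlier
proof of it other than theirs.

\subsection{Main Contributions}

\textbf{A short proof for monotone VIs:} We prove the gap bounds
of~\cite{gl} with their exact constants (Theorem~\ref{thm:mono}), using only
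calculus and the basic properties of $P_U$. The plan is the usual
one~\cite{vankov,gl}: show that the steps are stable, bound the iterates,
and bound the stepsizes from below. What we remove is the imported growth
inequality and the branching into cases (Table~\ref{tab}). The key is that
all four stepsize rules satisfy the single condition~\eqref{ball} below.

\textbf{Strongly monotone VIs:} The linear rates
of~\cite[Theorems~3.4 and~3.6]{gl} follow from the same descent inequality
in a few more lines (Theorem~\ref{thm:strong}).

\textbf{The sharp exponent for $\alpha=1$:} The scalar bound reduces the
exponential factor in the rate to $e^{L_1D}$ for both methods. An example
shows that this exponent cannot be lowered (Corollary~\ref{cor:sharp}).

\begin{table}[h]
\centering\small
\caption{What the two proofs of the monotone gap bounds use.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
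\textbf{Step}&\textbf{Proof in~\cite{gl}}&\textbf{This work}\\
\midrule
Growth of $F$&imported from~\cite{chen,choudhury}&proved, by one scalar integration\\
Stability of a step&four computations&one, from~\eqref{ball}\\
Stepsize lower bound&two lemmas, two cases each&one lemma, no cases\\
Descent&three lemmas&one lemma\\
Gap bound&an averaging lemma, two proofs&one proof\\
\bottomrule
\end{tabular}
\end{table}

\section{The $(L_0,L_1)$-Lipschitz Setting and Its Stepsizes}\label{sec:steps}

The stepsizes in~\cite{gl} are written with constants due to~\cite{chen}.
For $\alpha<1$ these are
\[
p=\frac{\alpha}{1-\alpha},\qquad K_0=(2^{\alpha p}+1)L_0,\qquad
K_1=2^{\alpha p}3^\alpha L_1,\qquad K_2=K_1\big((1-\alpha)L_1\big)^p .
\]
For $\alpha=1$ we put $K_1=L_1$ and read $f^{1-\alpha}$ as $1$. Define
\[
\Lambda(f,r)=\begin{cases}(L_0+L_1f)\,e^{L_1r},&\alpha=1,\\
K_0+K_1f^\alpha+K_2r^p,&\alpha<1.\end{cases}
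\]
As in~\cite{gl}, we take $L_1>0$ and suppose that the stepsizes are
defined.\footnote{A denominator below can vanish only if $F(z_k)=0$, and
then $z_k$ solves~\eqref{vi}. If $L_1=0$, the rules of~\cite{gl} that remain
defined are constant and satisfy $\gamma_kL_0\le\nu$. Then~\eqref{stable}
and the stepsize lower bound are trivial, and the proofs of
Theorems~\ref{thm:mono} and~\ref{thm:strong} apply unchanged.}

\begin{proposition}\label{prop:growth}
Let $z\in U$ and $r\ge0$. On the ball $\{x\in U:\|x-z\|\le r\}$ we have
$\ell\le\Lambda(\|F(z)\|,r)$. Hence $F$ is $\Lambda(\|F(z)\|,r)$-Lipschitz
on this ball.
\end{proposition}

The two-point inequality of~\cite{chen} is obtained by first converting the
maximum in Assumption~\ref{as:lip} into an integral. Bounding $\ell$ itself
makes that conversion unnecessary. For $\alpha=1$ this scalar bound appears
in~\cite[Lemma~2.5(a)]{rudomanov}.

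\subsection{Stepsize Rules}

We describe iteration $k$ by four numbers:
\[
f_k=\|F(z_k)\|,\quad d_k=\|x_k-z_k\|,\quad a_k=\|\hat x_k-x_k\|,\quad
e_k=\gamma_k\|F(\hat x_k)-F(z_k)\|.
\]
Note that $d_0=0$, and that $d_k=0$ for all $k$ in \EG. Since $P_U$ is
nonexpansive,
\begin{equation}\label{nonexp}
a_k\le\gamma_kf_k,\qquad d_{k+1}\le\|x_{k+1}-\hat x_k\|\le e_k .
\end{equation}

Fix $\nu\in(0,1)$, let $t(f)=\nu f^{1-\alpha}/K_1$, and set
\[
(C,b)=\begin{cases}(\nu e^\nu,\ K_1),&\alpha=1,\\
\big(\nu,\ K_1+K_2(\nu/K_1)^p\big),&\alpha<1.\end{cases}
\]
Since $L_1\le K_1$, we have $K_1\le b\le2K_1$. The stepsizes
of~\cite[(8) and (9)]{gl} are $\gamma_k=g(f_k,d_k)$, where
\begin{equation}\label{rule}
g(f,d)=\begin{cases}
\dfrac{\nu}{2K_0+\big(2K_1+(2K_2)^{1-\alpha}\big)f^\alpha}
 &\text{for \EG{} with $\alpha<1$},\\[12pt]
\dfrac{C}{\Lambda\big(f,\,d+t(f)\big)}&\text{in the other three cases}.
\end{cases}
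\end{equation}
For $\alpha=1$ this reads $\gamma_k=\nu e^{-L_1d_k}/\ell(z_k)$. All four
rules satisfy
\begin{equation}\label{ball}
\gamma_k\,\Lambda\big(f_k,\,d_k+t(f_k)\big)\le C .
\end{equation}
In three cases this is an equality. In the remaining one, $d_k=0$ and
$\Lambda(f,t(f))=K_0+bf^\alpha\le K_0+2K_1f^\alpha$.

By Proposition~\ref{prop:growth}, condition~\eqref{ball} makes $\gamma_kF$
a $C$-Lipschitz map on a ball around $z_k$. It also makes the step too short
to leave that ball, which gives the next lemma.

\begin{lemma}\label{lem:stable}
Under Assumption~\ref{as:lip}, both methods with stepsizes~\eqref{rule}
satisfy $a_k\le\nu f_k^{1-\alpha}/b$ and
\begin{equation}\label{stable}
e_k\le C(a_k+d_k).
\end{equation}
\end{lemma}

\subsection{A Lower Bound on the Stepsizes}

Let $\rho=D$ for \EG{} and $\rho=\sqrt2\,D$ for \PEG. The lower bound is the
rule $g$ evaluated at one point:
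\begin{equation}\label{gamma}
\underline\gamma=g(M,\delta),\qquad M=F_*+\rho\,\Lambda(F_*,\rho),\qquad
\delta=\frac{C}{1-C}\cdot\frac{\nu M^{1-\alpha}}{b}.
\end{equation}

\begin{lemma}\label{lem:lower}
In the setting of Lemma~\ref{lem:stable}, suppose that $C<1$ and
$\|z_k-x^*\|\le\rho$ for all $k$. Then $d_k\le\delta$ and
$\gamma_k\ge\underline\gamma$ for all $k$.
\end{lemma}

The hypothesis on $z_k$ is verified in the proof of Theorem~\ref{thm:mono}.
The number $\underline\gamma$ is exactly that
of~\cite[Lemmas~2.3 and~2.4]{gl}. Indeed, in the four cases $M$ equals their
$M_1$, $M_\alpha$, $M_{1,\mathrm{PEG}}$ and $M_{\alpha,\mathrm{PEG}}$. For
\PEG{} we have $L_1\delta=\nu^2e^\nu/(1-\nu e^\nu)$ if $\alpha=1$, and
$\delta+t(M)=q_\alpha M^{1-\alpha}$ in their notation if $\alpha<1$. For
\EG, where $d_k=0$, we take $\delta=0$ in~\eqref{gamma}.

\section{Convergence Analysis}\label{sec:conv}

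Both results of this section come from one descent inequality, in which the
choice of method enters only through
\[
\theta=C^2\ \text{ for \EG},\qquad \theta=4C^2\ \text{ for \PEG}.
\]

\subsection{Monotone VIs}

Progress is measured by the restricted gap~\cite{nesterov} at the weighted
average of the extrapolated points:
\[
\Gap(x)=\max_{y\in B}\ip{F(y)}{x-y},\qquad
\bar x_K=\frac{\sum_{k<K}\gamma_k\hat x_k}{\sum_{k<K}\gamma_k}.
\]

\begin{theorem}[{\cite[Theorems~3.1 and~3.2]{gl}}]\label{thm:mono}
Let Assumptions~\ref{as:mono} and~\ref{as:lip} hold. With
stepsizes~\eqref{rule}, run either
\begin{itemize}
\item \EG{} with $C<1$, and put $\kappa=1+(1-C^2)^{-1/2}$; or
\item \PEG{} with $C\le\frac12$, and put $\kappa=\sqrt2$.
\end{itemize}
Let $B=\{y\in U:\|y-x^*\|\le\kappa D\}$. Then for every $K\ge1$ we have
$\bar x_K\in B$ and
\[
\Gap(\bar x_K)\le\frac{(1+\kappa)^2D^2}{2\underline\gamma K}.
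\]
\end{theorem}

The factor $(1+\kappa)^2$ is $(2+(1-C^2)^{-1/2})^2$ for \EG{} and
$3+2\sqrt2$ for \PEG, as in~\cite{gl}. When $\alpha=1$, the quantity
$1/\underline\gamma$ grows like $De^{L_1D}$ for \EG{} and like
$De^{\sqrt2L_1D}$ for \PEG. Because Proposition~\ref{prop:growth} controls
$\ell$ directly, it improves both.

\begin{corollary}\label{cor:sharp}
Let $\alpha=1$ in Theorem~\ref{thm:mono}.
\begin{enumerate}
\item[(a)] The bound also holds with $\nu e^{-L_1D-2\nu}/\ell(x^*)$ in place
of $\underline\gamma$.
\item[(b)] There is a VI with $L_0=L_1=F_*=\mu=1$ on which both methods,
started at a suitable point at any given distance $D\ge1$ from $x^*$, have
$\Gap(\bar x_K)\ge(D-1)^2/4$ for all $1\le K\le e^{D-1}/D$.
\end{enumerate}
\end{corollary}

Whether the exponential factor can be removed in the constrained setting was
left open in~\cite[Section~3.1]{gl}. By part~(b), for these stepsizes it
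cannot even be replaced by $e^{cL_1D}$ with $c<1$.

\subsection{Strongly Monotone VIs}

\begin{theorem}[{\cite[Theorems~3.4 and~3.6]{gl}}]\label{thm:strong}
Let Assumptions~\ref{as:mono} and~\ref{as:lip} hold with $\mu>0$, and run
either method with stepsizes~\eqref{rule}. Suppose that $\theta+2\nu\le1$;
for \EG{} with $\alpha<1$, suppose only that $\theta+\nu\le1$. Then
\[
\|x_k-x^*\|^2+d_k^2\le(1-\underline\gamma\mu)^kD^2\qquad\text{for all }k\ge0.
\]
\end{theorem}

\section{Conclusion}

The monotone and strongly monotone theorems of~\cite{gl} follow from a bound
on $\ell$ over balls, the condition~\eqref{ball}, and one descent
inequality. We have not revisited the line-search variants or the
unconstrained refinements in that paper. The example in
Corollary~\ref{cor:sharp} is slow because $F$ has a large component normal
to $U$, so it would be natural to study stepsizes that disregard this
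component.

\appendix
\part*{Supplementary Material}

\section{Further Related Work}

\textbf{Extragradient analyses.} The three-line estimate that opens the
proof of Lemma~\ref{lem:descent} is classical, as is summing it to bound the
gap~\cite{korpelevich,nemirovski,hsieh}. Writing \EG{} and \PEG{} as one
scheme is also standard~\cite{trandinh,gl}. The potential $R_k$ below is the
one used for \PEG{} in~\cite{vankov,gl}. The recursion for $d_k$ in the
proof of Lemma~\ref{lem:lower} is taken from~\cite{gl}.

\textbf{Generalized Lipschitz conditions.} Integrating a differential
inequality along a segment is the basic tool
of~\cite{chen,li,tyurin,rudomanov}, and
Proposition~\ref{prop:growth} is a scalar form
of~\cite[Proposition~3.2]{chen}. The view of generalized smoothness as
ordinary smoothness on balls is developed in~\cite{li}. In~\cite{yoon}, one
local condition unifies several stepsize rules for a Polyak-type \EG{}
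without constraints. The parameter-free method of~\cite{chu} needs
quasi-sharpness. By~\cite[Theorem~5.1]{rudomanov}, no method has a
complexity bound for constrained VIs in terms of $L_0$, $L_1$ and the
diameter alone. Our example concerns only the stepsizes~\eqref{rule}, but
keeps $F_*$ fixed.

\section{Proofs for Section~\ref{sec:steps}}

\subsection{Proof of Proposition~\ref{prop:growth}}

We may assume $L_0>0$, since otherwise we can increase $L_0$ and pass to the
limit. Put $h=\|F\|+(L_0/L_1)^{1/\alpha}>0$. Subadditivity and concavity of
$s\mapsto s^\alpha$ give
\[
L_1h^\alpha\le\ell\le2^{1-\alpha}L_1h^\alpha .
\]
Let $x$ lie in the ball, and parametrize $[z,x]$ by arclength. By
Assumption~\ref{as:lip} and the continuity of $\ell$, the function $h$ is
Lipschitz on this segment, with $h'\le\ell$ almost everywhere. Integrating
$h^{-\alpha}h'\le2^{1-\alpha}L_1$ yields
\[
\int_{h(z)}^{h(x)}s^{-\alpha}\,ds\le2^{1-\alpha}L_1r .
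\]
If $\alpha=1$, then $\ell=L_1h$ and this says $\ell(x)\le\ell(z)e^{L_1r}$.
If $\alpha<1$, it says
$h(x)^{1-\alpha}\le h(z)^{1-\alpha}+2^{1-\alpha}(1-\alpha)L_1r$. Raise this
to the power $p$ and use $(u+v)^p\le2^{\alpha p}(u^p+v^p)$, which holds
because $\alpha p=p-\alpha\ge\max\{p-1,0\}$. We obtain
\[
\ell(x)\le L_0+L_1h(x)^\alpha
\le L_0+2^{\alpha p}\Big(\ell(z)+2^\alpha L_1\big((1-\alpha)L_1r\big)^p\Big)
\le\Lambda(\|F(z)\|,r).
\]
The ball is convex, so Assumption~\ref{as:lip} gives the Lipschitz
claim.\qed

\subsection{Proof of Lemma~\ref{lem:stable}}

By the definition of $b$, we have $\Lambda(f,t(f))\ge(C/\nu)\,bf^\alpha$.
So~\eqref{ball} gives $\gamma_kbf_k^\alpha\le\nu$, and by~\eqref{nonexp},
\[
a_k\le\gamma_kf_k\le\nu f_k^{1-\alpha}/b\le t(f_k).
\]
Hence $\|\hat x_k-z_k\|\le d_k+a_k\le d_k+t(f_k)$. On the ball of the latter
radius around $z_k$, the map $\gamma_kF$ is $C$-Lipschitz, by~\eqref{ball}
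and Proposition~\ref{prop:growth}. This proves~\eqref{stable}.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Proposition~\ref{prop:growth}, on the ball of radius $\rho$ around $x^*$,
gives $f_k\le M$. For \EG{} we have $d_k=\delta=0$. For \PEG,
\eqref{nonexp} and Lemma~\ref{lem:stable} give
\[
d_{k+1}\le Ca_k+Cd_k\le(1-C)\delta+Cd_k ,
\]
so $d_k\le\delta$ by induction from $d_0=0$. As $g$ is nonincreasing in both
arguments, $\gamma_k=g(f_k,d_k)\ge g(M,\delta)$.\qed

\section{Proofs for Section~\ref{sec:conv}}

Write $R_k(y)=\|x_k-y\|^2+d_k^2$ and $R_k=R_k(x^*)$.

\begin{lemma}\label{lem:descent}
In the setting of Lemma~\ref{lem:stable}, for all $y\in U$ and $k\ge0$,
\begin{equation}\label{descent}
2\gamma_k\ip{F(\hat x_k)}{\hat x_k-y}+(1-\theta)(a_k^2+d_k^2)
\le R_k(y)-R_{k+1}(y).
\end{equation}
\end{lemma}

\begin{proof}
Recall that $\ip{v-P_U(v)}{u-P_U(v)}\le0$ for $u\in U$. Applied to the two
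projections, this gives the first two lines below. The third is
$2\ip uv\le\|u\|^2+\|v\|^2$.
\begin{align*}
2\gamma_k\ip{F(\hat x_k)}{x_{k+1}-y}
 &\le\|x_k-y\|^2-\|x_{k+1}-y\|^2-\|x_k-x_{k+1}\|^2,\\
2\gamma_k\ip{F(z_k)}{\hat x_k-x_{k+1}}
 &\le\|x_k-x_{k+1}\|^2-\|\hat x_k-x_{k+1}\|^2-a_k^2,\\
2\gamma_k\ip{F(\hat x_k)-F(z_k)}{\hat x_k-x_{k+1}}
 &\le e_k^2+\|\hat x_k-x_{k+1}\|^2 .
\end{align*}
Their sum is
\[
2\gamma_k\ip{F(\hat x_k)}{\hat x_k-y}
\le R_k(y)-R_{k+1}(y)-(a_k^2+d_k^2)+(e_k^2+d_{k+1}^2).
\]
By~\eqref{nonexp} and~\eqref{stable}, the last bracket is at most $C^2a_k^2$
for \EG{} and at most $2C^2(a_k+d_k)^2$ for \PEG. Either way, it is at most
$\theta(a_k^2+d_k^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mono}}

Take $y=x^*$ in~\eqref{descent}. Assumption~\ref{as:mono} and~\eqref{vi}
give
\begin{equation}\label{fejer}
2\gamma_k\mu\|\hat x_k-x^*\|^2+(1-\theta)(a_k^2+d_k^2)\le R_k-R_{k+1}.
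\end{equation}
Since $\theta\le1$, we get $R_k\le R_0=D^2$ and $(1-\theta)a_k^2\le D^2$.
Therefore $\|z_k-x^*\|\le\|x_k-x^*\|+d_k\le\rho$, and
Lemma~\ref{lem:lower} gives $\gamma_k\ge\underline\gamma$.

Every $\hat x_k$ lies in $B$: for \PEG{} because $\hat x_k=z_{k+1}$, and for
\EG{} because $\|\hat x_k-x^*\|\le D+a_k\le\kappa D$. So $\bar x_K\in B$.

Finally, let $y\in B$. By monotonicity,
$\ip{F(y)}{\hat x_k-y}\le\ip{F(\hat x_k)}{\hat x_k-y}$, so
summing~\eqref{descent} over $k<K$ gives
\[
\ip{F(y)}{\bar x_K-y}\le\frac{\|x_0-y\|^2}{2\sum_{k<K}\gamma_k}
\le\frac{(1+\kappa)^2D^2}{2\underline\gamma K}.
\]
This is the claimed bound.\qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

(a) We have $\|z_k-x^*\|\le D+d_k$, so Proposition~\ref{prop:growth} gives
\[
\nu/\gamma_k=\ell(z_k)e^{L_1d_k}\le\ell(x^*)e^{L_1D+2L_1d_k}.
\]
Here $d_k=0$ for \EG, and $L_1d_k\le L_1\delta=\nu C/(1-C)\le\nu$ for \PEG.
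Use the resulting lower bound on $\gamma_k$ in the last display of the
previous proof.

(b) Let $U=\R\times\{0\}$, identified with $\R$, and let $F(s)=(s,e^s)$.
This operator is $1$-strongly monotone on $U$, and
$\|F'(s)\|\le1+\|F(s)\|$. The solution is $x^*=0$, with $F_*=1$. Start at
$x_0=D$. The updates are
\[
\hat x_k=x_k-\gamma_kz_k,\qquad x_{k+1}=x_k-\gamma_k\hat x_k,\qquad
0<\gamma_k\le e^{-z_k}.
\]
Put $\eta=De^{1-D}$, so that $K\eta\le1$. While the points lie in $[D-1,D]$,
each update subtracts from $x_k$ a number in $[0,\eta]$. By induction,
$\hat x_k$ and $x_{k+1}$ lie in $[D-(k+1)\eta,D]$ for all $k<K$. Thus
$\bar x_K\in[D-1,D]$, and the point $y=\bar x_K/2\in B$ gives
$\Gap(\bar x_K)\ge\bar x_K^2/4\ge(D-1)^2/4$.\qed

\subsection{Proof of Theorem~\ref{thm:strong}}

We may assume that $U$ is not a single point. Letting $y\to x$ in
Assumptions~\ref{as:mono} and~\ref{as:lip} then shows $\mu\le\ell(x)$ on
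$U$. By~\eqref{rule}, $\gamma_k\ell(z_k)$ is at most $\nu$, and at most
$\nu/2$ for \EG{} with $\alpha<1$. So the hypothesis gives
$2\gamma_k\mu\le1-\theta$, and~\eqref{fejer} yields
\[
R_k-R_{k+1}\ge2\gamma_k\mu\big(\|\hat x_k-x^*\|^2+a_k^2+d_k^2\big)
\ge\gamma_k\mu R_k .
\]
Since $\theta<1$, the proof of Theorem~\ref{thm:mono} gives
$\gamma_k\ge\underline\gamma$. Hence
$R_{k+1}\le(1-\underline\gamma\mu)R_k$.\qed

\end{document}
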